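# An elementary proof of the oracle inequality for reduced-rank regression with mixed and incomplete outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-rank models allow continuous, binary and count outcomes to be fitted jointly, even when many of their values are missing. Luo et al. (2018) gave a non-asymptotic error bound for the rank-penalized likelihood estimator in this setting, using matrix concentration and empirical process theory. We derive the bound, for the same estimator and tuning parameter, from one scalar exponential moment and a volume comparison. The proof is self-contained, needs fewer conditions, and removes one of the two terms in the bound. It also shows how the leading constant depends on the radius of the parameter space. The constant is absolute whenever some outcome is Bernoulli or Poisson, while a Gaussian example shows that it cannot be absolute in general.

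*AMS subject classifications:* 62H12, 62J12

*Keywords:* Covering number; Exponential family; Missing data; Rank penalty

## 1. Introduction

Health surveys and cohort studies often record scores, diagnoses and event counts on the same subjects, and the records are seldom complete. When these outcomes depend on the predictors through a few common directions, it is natural to fit generalized linear models whose coefficient matrix has low rank. For complete continuous outcomes, rank-penalized estimation was analyzed by Bunea et al. [5]. Luo et al. [11] proposed *mixed-response reduced-rank regression* (mRRR) for the general case. Their main result, Theorem 1 of [11], bounds the error in the estimated natural parameters.

The proof in [11] follows Klopp [8] and Lafond [9] and has two stages. The noise is first controlled in spectral norm by a sub-exponential matrix Bernstein inequality. The error on the observed cells is then transferred to all cells by a uniform deviation inequality, which rests on peeling, concentration of suprema, symmetrization, contraction and a second random matrix bound. Related results for mixed data are due to Alaya and Klopp [1] and Robin et al. [13]. The two-stage scheme remains in use; see Liu and Weng [10], who sharpened both stages for nuclear norm estimators, and Fouda et al. [7].

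Another line of work bounds an exponential moment of the likelihood ratio and sums over candidate parameters. It goes back to Barron and Cover [3]; Zhang [15] studied general fractional powers of the likelihood, and Barron et al. [4] treated continuous parameters through covers. The applications closest to ours are those of Soni et al. [14], who bounded the expected error of a matrix completion estimator restricted to a grid of bounded factors, and Mai and Alquier [12], who analyzed a quasi-posterior mean for incomplete responses with additive noise. Neither result concerns the mRRR estimator.

We show that this second approach gives a short proof of the theorem of [11]. Our other ingredients are also classical. Low-rank matrices are covered through their factors, as in Candès and Plan [6], and the factors come from a basis of maximal volume, known as an Auerbach basis or barycentric spanner [2]. Our contributions are the following.

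(i) We treat the noise and the missingness in a single expectation, so that neither of the two stages is needed. The only tail bound used is Markov's inequality.

(ii) We dispense with the separate tail condition, the bound on the row and column sampling probabilities, and the lower bound on the sample size in [11]. The square-root term of the error bound disappears as well.

(iii) We make the leading constant explicit, and show that in some Gaussian models it must depend on the radius of the parameter space. This dependence is not displayed in [11].

Section 2 recalls the model and Section 3 states the results. Section 4 comments on the scope of the method. The proofs are in Appendices A and B.

## 2. Mixed-response reduced-rank regression

There are $n$ subjects and $q$ outcomes. Let $\mathbf X\in\mathbb R^{n\times p}$ be a fixed predictor matrix and $\mathbf Z\in\mathbb R^{n\times(p_z+1)}$ a fixed matrix of control variables whose first column consists of ones. Put $\mathbf A=(\mathbf Z,\mathbf X)$. We write $r(\cdot)$ for the rank, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. The natural parameters and the parameter space are

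$$
\boldsymbol\Theta=(\theta_{ik})=\mathbf Z\boldsymbol\beta+\mathbf X\mathbf C,\qquad
\mathcal C=\{(\mathbf C,\boldsymbol\beta):\|\boldsymbol\Theta\|_\infty\le K\}.
$$

A response in cell $(i,k)$ has density $\exp\{y\theta_{ik}-b_k(\theta_{ik})+c_k(y)\}$, with mean $b_k'(\theta_{ik})$ and variance $b_k''(\theta_{ik})$. For a cell $j=(i,k)$ we abbreviate $\theta_j=\theta_{ik}$ and $b_j=b_k$.

The true parameter is $(\mathbf C^*,\boldsymbol\beta^*)\in\mathcal C$, with natural parameter matrix $\boldsymbol\Theta^*$. Set $r^*=r(\mathbf C^*)$ and $r_z=r(\mathbf Z\boldsymbol\beta^*)$. We keep the full-rank assumption on the control part in the form used in display (14) of [11], namely $r(\mathbf Z\boldsymbol\beta)\le r_z$ for all $\boldsymbol\beta$. It holds if $\boldsymbol\beta^*$ has full row rank, or if $\boldsymbol\beta^*$ and $\mathbf Z$ both have full column rank. Because of the intercept, $r_z\ge1$.

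As in [11], $s$ is the number of observed entries, so $s\le nq$. Cells are drawn independently from a distribution $(\pi_{ik})$. The sample $\boldsymbol\omega=(\omega_1,\dots,\omega_s)$ may consist either of the first $s$ draws, as in the model of [9] on which the proof in [11] is based, or of the first $s$ distinct cells drawn. Our proof covers both schemes. Given $\boldsymbol\omega$, the responses $y_1,\dots,y_s$ are independent, and $y_t$ has the true density of cell $\omega_t$. Let $\Omega=\{\omega_1,\dots,\omega_s\}$.

The rank-penalized mRRR estimator is $\widehat{\boldsymbol\Theta}=\mathbf Z\widehat{\boldsymbol\beta}+\mathbf X\widehat{\mathbf C}$, where

$$
(\widehat{\mathbf C},\widehat{\boldsymbol\beta})\in\arg\min_{(\mathbf C,\boldsymbol\beta)\in\mathcal C}\Big\{-\frac1sL(\boldsymbol\Theta)+\lambda r(\mathbf C)\Big\},\qquad
L(\boldsymbol\Theta)=\sum_{t=1}^s\{y_t\theta_{\omega_t}-b_{\omega_t}(\theta_{\omega_t})\}.
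\tag{1}
$$

## 3. Non-asymptotic analysis

We use two of the assumptions of [11]: their Condition 1 and the first half of their Condition 3.

**Condition 1.** *There are constants $\underline\gamma,\overline\gamma>0$ with $\underline\gamma\le b_k''(\theta_{ik})\le\overline\gamma$ for all $i,k$ and all $(\mathbf C,\boldsymbol\beta)\in\mathcal C$.*

**Condition 2.** *There is a constant $\mu\ge1$ with $\pi_{ik}\ge1/(\mu nq)$ for all $i,k$.*

Luo et al. assume in addition that the errors are sub-exponential with scale $\sigma_E$, that the row and column sums of $(\pi_{ik})$ are at most $\nu/(n\wedge q)$, and that $s$ exceeds a threshold. Here $\nu$ may be any number not less than $1$. Given constants $\alpha$ and $c_E$, write

$$
d=r(\mathbf A)+q,\qquad v=\alpha^2e^2+c_E^2\,\overline\gamma/\underline\gamma^2,
$$

and

$$
\lambda=16\mu\nu\,v\underline\gamma\,\frac{(n\vee q)\ln d}{s},\qquad
R=\mu^2\nu\,v\,(r^*+r_z)\frac{(n\vee q)\ln d}{s}.
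\tag{2}
$$

Theorem 1 of [11] states that for this $\lambda$, with probability at least $1-3/d$,

$$
\frac{\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_F^2}{nq}\lesssim\max\Big\{\mu eK^2\sqrt{\frac{\ln d}{s}},\;R\Big\}.
\tag{3}
$$

We prove it in the following explicit form.

**Theorem 1.** *Assume Conditions 1 and 2. Let $\alpha\ge0$ and $c_E\ge\sqrt2$, take $\lambda$ as in (2), and put $M=K/\sqrt v$. With probability at least $1-2/d$, every solution of (1) satisfies*

$$
\frac{\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_F^2}{nq}\le512\,(1\vee M)^3R.
\tag{4}
$$

*If $M\le d/3$, the exponent $3$ can be replaced by $2$.*

**Remark 1.** The constants of [11] are admissible. There $\alpha=1+\sqrt3$, and $c_E$ is the unspecified constant of the matrix Bernstein inequality in Proposition 21 of [9], which may be enlarged freely. In fact it is necessarily at least $\sqrt2$: for scalar summands, that proposition and the central limit theorem give $\Pr\{|\mathcal N(0,1)|>c_E\sqrt{t+\ln2}\}\le e^{-t}$ for all $t>0$.

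**Remark 2.** In [11], $\pi_{ik}$ is called an inclusion probability, although it is normalized and used as the law of one draw. Under the literal reading, (4) is immediate. The $\pi_{ik}$ then sum to $s$, so the row and column condition forces $\nu\ge s$. Hence $R\ge v$ for $d\ge3$, and the left side of (4) is at most $4K^2\le4M^2R$.

When $M\le1$, Theorem 1 gives (3) with the absolute constant $512$. This is the case for every $K$ as soon as one outcome is Bernoulli or Poisson. Indeed, the intercept makes the value $-K$ admissible, so $\underline\gamma\le b_k''(-K)\le e^{-K}$ for that outcome, and $v\ge2/\underline\gamma\ge2e^K\ge K^2$.

For arbitrary outcomes, $M\le K/(\alpha e)$. Thus (3) holds with the constant $512$ if $\alpha\ge K/e$, and with a constant depending on $K$ alone if $\alpha=1+\sqrt3$. The remaining reading of (3), in which $\alpha$ and the implied constant are both independent of $K$ in all models, is false.

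**Proposition 1.** *Fix $\alpha$ and $c_E$. For every large even $n$ there is a Gaussian model with $q=n$, $d=2n$ and $K=\sqrt n$, satisfying all the conditions of [11] with $\sigma_E=2$, in which the right side of (3) is $O(\ln n)$ while the left side is at least $n/4$ with probability at least $1/2$.*

In this example $M^2$ is of order $n$, so the factor $M^2$ in Theorem 1 is needed up to a logarithm. A factor $K^2$ is also present in the bound of Klopp [8] for additive noise.

## 4. Discussion

The simplification comes from averaging over the sampling before taking a union bound. This average produces the full Frobenius norm directly, so the norm on the observed cells never has to be compared with it uniformly. The rank penalty then pays for the union bound, because a net of the matrices of rank $r$ has log-cardinality of order $rd\ln d$.

The argument is specific to the rank penalty and does not address the nuclear norm estimator. Like (3), it retains the factor $\ln d$. We have not determined whether the exponent $2$ also suffices in the extreme range $M>d/3$.

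## Appendix A. Proof of Theorem 1

We may assume $d\ge3$, since otherwise there is nothing to prove. Put $\Gamma=v\underline\gamma$. From $c_E^2\ge2$, $d\le2(n\vee q)$ and $(n\vee q)/s\ge1/q\ge1/d$, we obtain

$$
\Gamma\ge2\overline\gamma/\underline\gamma\ge2,\qquad s\lambda\ge8\Gamma d\ln d,\qquad\lambda\ge16\Gamma/d,\qquad R\ge v/d.
\tag{5}
$$

Let $\mathcal D=\{\boldsymbol\Theta-\boldsymbol\Theta^*:(\mathbf C,\boldsymbol\beta)\in\mathcal C\}$. Each $\boldsymbol\Delta=(\delta_j)\in\mathcal D$ has $\|\boldsymbol\Delta\|_\infty\le2K$, and its columns lie in the column space of $\mathbf A$. Since $\mathcal C$ is convex, Condition 1 and Taylor's theorem give, for $h$ between $0$ and $\delta_j$,

$$
\underline\gamma h^2/2\le b_j(\theta_j^*+h)-b_j(\theta_j^*)-hb_j'(\theta_j^*)\le\overline\gamma h^2/2.
\tag{6}
$$

Write $\xi_t=y_t-b'_{\omega_t}(\theta^*_{\omega_t})$ for the errors and $\tau=s/(\mu nq)\le1$. Define

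$$
Q(\boldsymbol\Delta)=\sum_{t=1}^s\Big(\xi_t\delta_{\omega_t}-\frac{\underline\gamma}2\delta_{\omega_t}^2\Big),\qquad
F(\boldsymbol\Delta)=Q(\boldsymbol\Delta)+\kappa\|\boldsymbol\Delta\|_F^2,\qquad
\kappa=\frac{\tau\underline\gamma}{8(1+M^2)}.
$$

Our aim is to show that $F(\boldsymbol\Delta)\le s\lambda\,r(\boldsymbol\Delta)$ throughout $\mathcal D$. The first lemma handles a single matrix, and the second reduces $\mathcal D$ to finitely many.

**Lemma A.1.** *For each $\boldsymbol\Delta\in\mathcal D$, $\;\mathrm E\exp\{F(\boldsymbol\Delta)/\Gamma\}\le1$.*

**Proof.** Let $x_j=\underline\gamma\delta_j^2/(4\Gamma)$, so that $0\le x_j\le M^2$. Given $\boldsymbol\omega$ with $\omega_t=j$, the form of the density shows that the middle expression in (6) equals $\ln\mathrm E(e^{h\xi_t}\mid\boldsymbol\omega)$. At $h=\delta_j/\Gamma$ it is at most $\overline\gamma\delta_j^2/(2\Gamma^2)\le x_j$, by (5). Conditional independence gives

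$$
\mathrm E\{e^{Q(\boldsymbol\Delta)/\Gamma}\mid\boldsymbol\omega\}\le\prod_{t=1}^se^{x_{\omega_t}-2x_{\omega_t}}\le\prod_{j\in\Omega}e^{-x_j}.
$$

The last product is the conditional probability that $\Omega$ misses an independent random set $S$ which contains each cell $j$ independently with probability $g_j=1-e^{-x_j}$. On the other hand, $\Omega$ contains the first $s$ draws. Given $S$, it therefore misses $S$ with probability at most $\{1-|S|/(\mu nq)\}^s\le e^{-\tau|S|}$, by Condition 2. Hence

$$
\mathrm E\,e^{Q(\boldsymbol\Delta)/\Gamma}\le\mathrm E\,e^{-\tau|S|}=\prod_j\{1-(1-e^{-\tau})g_j\}
\le\exp\Big(-\frac\tau2\sum_j\frac{x_j}{1+M^2}\Big)=e^{-\kappa\|\boldsymbol\Delta\|_F^2/\Gamma},
$$

where we applied $1-e^{-x}\ge x/(1+x)$ at $x=\tau\le1$ and at $x=x_j\le M^2$. □

**Lemma A.2.** *Let $r\ge1$, $0<\epsilon\le1$ and $\mathcal D_r=\{\boldsymbol\Delta\in\mathcal D:r(\boldsymbol\Delta)=r\}$. There is a set $\mathcal G_r\subset\mathcal D_r$ with at most $(3/\epsilon)^{rd}$ elements such that each $\boldsymbol\Delta\in\mathcal D_r$ satisfies $\|\boldsymbol\Delta-\boldsymbol\Delta'\|_\infty\le4Kr\epsilon$ for some $\boldsymbol\Delta'\in\mathcal G_r$.*

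**Proof.** For each $\boldsymbol\Delta\in\mathcal D_r$, choose $r$ of its columns spanning a parallelepiped of maximal $r$-dimensional volume, and denote the matrix they form by $2K\mathbf U$. By Cramer's rule, the coordinates of any column in this basis are signed ratios of such a volume to the maximal one. Thus $\boldsymbol\Delta=2K\mathbf U\mathbf V$ with $\mathbf V\in\mathbb R^{r\times q}$ and $\|\mathbf U\|_\infty\vee\|\mathbf V\|_\infty\le1$.

The columns of $\mathbf U$ lie in the column space of $\mathbf A$. The pairs $(\mathbf U,\mathbf V)$ so obtained therefore lie in the unit ball of the norm $\|\mathbf U\|_\infty\vee\|\mathbf V\|_\infty$ on a space of dimension $r\{r(\mathbf A)+q\}=rd$. If some of these pairs are more than $\epsilon$ apart from one another, the balls of radius $\epsilon/2$ around them are disjoint and lie in the ball of radius $3/2$. Comparing volumes, there are at most $(3/\epsilon)^{rd}$ of them.

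Take a largest such family and let $\mathcal G_r$ consist of the corresponding matrices. Every pair is within $\epsilon$ of a member $(\mathbf U',\mathbf V')$ of the family, and then

$$
\|\mathbf U\mathbf V-\mathbf U'\mathbf V'\|_\infty\le\|(\mathbf U-\mathbf U')\mathbf V\|_\infty+\|\mathbf U'(\mathbf V-\mathbf V')\|_\infty\le2r\epsilon.\qquad\square
$$

**Proof of Theorem 1.** If $M>d/3$, then by (5) the left side of (4) is at most $4K^2=4M^2v\le4M^2dR\le12M^3R$. Assume from now on that $M\le d/3$.

Take $\epsilon=3/d^3$ in Lemma A.2, so that $|\mathcal G_r|\le d^{3rd}$. By Lemma A.1, Markov's inequality and (5), each $\boldsymbol\Delta'\in\mathcal G_r$ satisfies $\Pr\{F(\boldsymbol\Delta')>s\lambda r/2\}\le d^{-4rd}$. Moreover $\sum_{r\ge1}d^{-rd}\le1/d$ and $\mathrm E|\xi_t|\le\sqrt{\overline\gamma}$. A union bound and Markov's inequality again show that, with probability at least $1-2/d$,

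$$
F(\boldsymbol\Delta')\le s\lambda r/2\quad\text{for all }r\ge1,\ \boldsymbol\Delta'\in\mathcal G_r,
\qquad\text{and}\qquad
\sum_{t=1}^s|\xi_t|\le sd\sqrt{\overline\gamma}.
$$

Work on this event. Let $\boldsymbol\Delta\in\mathcal D_r$, and choose $\boldsymbol\Delta'\in\mathcal G_r$ with $\|\boldsymbol\Delta-\boldsymbol\Delta'\|_\infty\le12Kr/d^3$. Since $|\delta_j^2-\delta_j'^2|\le4K|\delta_j-\delta_j'|$ and $\kappa nq\le s\underline\gamma/8$,

$$
F(\boldsymbol\Delta)-F(\boldsymbol\Delta')
\le\frac{12Kr}{d^3}\,s\big(d\sqrt{\overline\gamma}+3K\underline\gamma\big)
\le\frac{12rs\Gamma}{d^3}(dM+3M^2)
\le\frac{8rs\Gamma}{d}\le\frac{s\lambda r}2.
$$

The second step uses $K^2\underline\gamma=M^2\Gamma$ and $K\sqrt{\overline\gamma}=M\sqrt{v\overline\gamma}\le M\Gamma$. The third uses $M\le d/3$, and the last uses (5). As $F(\mathbf 0)=0$, we conclude that

$$
F(\boldsymbol\Delta)\le s\lambda\,r(\boldsymbol\Delta)\quad\text{for all }\boldsymbol\Delta\in\mathcal D.
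\tag{7}
$$

Now let $\widehat{\boldsymbol\Delta}=\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*=\mathbf X\widehat{\mathbf C}-\mathbf X\mathbf C^*+\mathbf Z(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*)$, which has rank at most $r(\widehat{\mathbf C})+r^*+r_z$. The lower bound in (6) and the definition (1) give

$$
Q(\widehat{\boldsymbol\Delta})\ge L(\widehat{\boldsymbol\Theta})-L(\boldsymbol\Theta^*)\ge s\lambda\{r(\widehat{\mathbf C})-r^*\}.
$$

Subtracting this from (7) yields $\kappa\|\widehat{\boldsymbol\Delta}\|_F^2\le2s\lambda(r^*+r_z)$, that is,

$$
\frac{\|\widehat{\boldsymbol\Delta}\|_F^2}{nq}\le16(1+M^2)\frac{\mu\lambda}{\underline\gamma}(r^*+r_z)=256(1+M^2)R\le512(1\vee M)^2R.\qquad\square
$$

## Appendix B. Proof of Proposition 1

Take $q=n$, $\mathbf X=\mathbf I_n$, Gaussian outcomes of variance one, uniform sampling, $s=n^2/2$ and $K=\sqrt n$. Fix any $\mathbf Z$ and $\boldsymbol\beta^*$ as in Section 2. Then $d=2n$ and $\mu=\nu=\underline\gamma=\overline\gamma=1$. The tail condition of [11] holds with $\sigma_E=2$, because $\mathrm E\,e^{|\xi_t|/2}\le2e^{1/8}<e$. Their threshold for $s$ is $O(n\ln^3n)$, so it is exceeded for large $n$. Since $r^*+r_z\le2n$, the two terms in (3) are $O(\sqrt{\ln n})$ and $O(\ln n)$, uniformly in $\mathbf C^*$.

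Draw the entries of $\boldsymbol\Theta^*$ independently and uniformly from $\{-K,K\}$, and set $\mathbf C^*=\boldsymbol\Theta^*-\mathbf Z\boldsymbol\beta^*$. Given the data, the signs in the $N\ge n^2/2$ unobserved cells remain independent and uniform. Counting zero as positive, the number of these cells in which $\widehat{\boldsymbol\Theta}$ has the wrong sign is binomial with parameters $N$ and $1/2$. It is thus at least $N/2$ with probability at least $1/2$, and each wrong sign contributes at least $K^2$ to the squared error. Therefore

$$
\Pr\big\{\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta^*\|_F^2/n^2\ge n/4\big\}\ge1/2
$$

on average over $\boldsymbol\Theta^*$, and hence for at least one fixed $\boldsymbol\Theta^*$. □
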